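\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vtheta}{{\bm{\theta}}}
\newcommand{\vDelta}{{\bm{\Delta}}}
\newcommand{\vB}{{\bm{B}}}
\newcommand{\vh}{{\bm{h}}}
\newcommand{\vm}{{\bm{m}}}
\newcommand{\vu}{{\bm{u}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\vw}{{\bm{w}}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\vz}{{\bm{z}}}
\newcommand{\ox}{\overline{\bm{x}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\textbf{Short Proofs that $\ell^p$ Regularization \\ Selects the Sparsest ReLU Interpolants}}
\author{Claude}
\date{Autonomous unpublished manuscript}

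\begin{document}
\maketitle

\begin{abstract}
Why should minimizing a continuous penalty produce a network with the fewest possible nonzero weights? Nakhleh and Nowak proved that it does: for every dataset and all sufficiently small $p>0$, a single-hidden-layer ReLU interpolant of minimum $\ell^p$ path norm is a sparsest one. Their multivariate proof lifts the problem to a polytope indexed by all activation patterns, and their sharper univariate theorem rests on a long geometric case analysis. This paper gives short, self-contained proofs of both theorems at full strength. In any dimension, a suitably scaled minimizer is determined by the signs of its weights and preactivations. Only finitely many scaled networks are therefore ever optimal, and the theorem follows by letting $p$ tend to zero. In one dimension, a single exchange step identifies every minimizer with a grouping of the data points into singletons and adjacent pairs. The same arguments give an explicit threshold for rational data, and weaken the condition under which every $0<p<1$ recovers a sparsest univariate interpolant.
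\end{abstract}

\section{Introduction}

A wide ReLU network can fit a finite dataset in infinitely many ways, and finding a fit with the fewest nonzero weights is a combinatorial problem. \citet{NN} showed that, for one hidden layer, it can be replaced by a continuous one: below a data-dependent threshold $p^*$, every interpolant of minimum $\ell^p$ path norm is a sparsest interpolant. Their main result has two forms. One holds in every input dimension (their Theorem~4.1). The other concerns univariate networks with unpenalized biases and a skip connection, and adds a uniqueness statement and a condition under which every $0<p<1$ works (their Theorem~3.2).

We prove both forms from two facts of calculus. First, $\|\cdot\|_p^p$ cannot be minimal in the interior of a segment along which no coordinate changes sign. Second, $\|\vz\|_p^p\to\|\vz\|_0$ as $p\downarrow0$ for each fixed $\vz$. No result from the papers cited below is used in the proofs. Our contributions are:
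\begin{enumerate}[leftmargin=*]
\item \textbf{The univariate theorem without case analysis.} In Section~\ref{sec:uni} we view each knot as supplying curvature to at most two adjacent data points. If two knots supply the same point, moving some curvature from one to the other lowers the cost. This one step replaces the two local lemmas, the five geometric cases and the induction of the original proof, as well as its concave minimization over a cube.
\item \textbf{The multivariate theorem without lifting or polytopes.} In Section~\ref{sec:multi} we show that a minimizer with output weights $\pm1$ is the only interpolant with its sign pattern. The proof is one paragraph in the network's own weights, and the theorem follows at once. We do not merge neurons, pass to a lifted problem, bound the solutions, project a polytope or use extreme points.
\item \textbf{Two refinements.} For univariate data, every $0<p<1$ works when at most \emph{three} consecutive points share a nonzero curvature sign. The original theorem allows two, and the statement fails for four. For rational data in any dimension, $1/p^*$ can be taken polynomial in the size of the input.
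\end{enumerate}

\section{Related work}

\paragraph{The original proofs:} The only earlier proofs of these theorems that we know are those of \citet{NN}. In the multivariate case they merge neurons with a common activation pattern and, following \citet{PE}, lift to a problem with two weight vectors for each possible pattern. A rank argument confines the lifted solutions to a finite set, which supplies a bounding box. They then project an auxiliary polytope to the nonnegative orthant, apply the Bauer maximum principle, estimate $p^*$ from the vertices, and transfer the conclusion back to networks. Our Lemma~\ref{lem:pattern} is closest to their rank argument, and makes the steps before and after it unnecessary. In the univariate case, our tilings describe the candidates that they reach as vertices of a cube, and we compare the costs of these candidates as they do. What changes is how the candidates are obtained.

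\paragraph{Equivalence of $\ell^p$ and $\ell^0$ minimization in finite dimensions:} The equivalence for small $p$ was proved for bounded systems of linear equations and inequalities by \citet{FM}, studied for linear equations by \citet{PYL}, and extended to phaseless measurements by \citet{YHW}. The scheme of showing that the solutions for all $0<p<1$ form a finite set and then letting $p\downarrow0$ appears in \citet[Proposition~2.1 and Theorem~2.2]{YCX}, for a polyhedral feasible set and by way of extreme points. Both parts of our Lemma~\ref{lem:calc} occur in their proofs, and we claim no novelty for them.

\paragraph{Sign patterns in shallow ReLU networks:} Dividing weight space according to the signs of the preactivations is a standard device. \citet{DB} and \citet{DBC} use it to bound the number of neurons under convex penalties, the latter with three-valued patterns as here. Scaling the output weights to $\pm1$ is also standard. \citet{LLS} use this scaling to compute sparsest interpolants by mixed-integer programming, and remark that Cramer's rule and Hadamard's inequality bound the weights of a sparsest solution.

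\paragraph{Linear splines with few knots:} The passage from univariate networks to penalties on slope changes appears for $p=1$ in \citet{SESS}. \citet{DDUF} describe all solutions for $p=1$ and find the least number of knots among them. The count in Theorem~\ref{th:tiling}(2) is theirs; we include a short proof. Identity~\eqref{eq:hat} is the classical B-spline representation of second divided differences \citep{dB}.

\section{Univariate $\ell^p$-regularized networks}\label{sec:uni}

Throughout, $(t)_+=\max\{t,0\}$ and $\sgn 0=0$. We read $|t|^0$ as $1$ if $t\ne0$ and as $0$ if $t=0$, and $\|\vz\|_p^p=\sum_j|z_j|^p$ as $\|\vz\|_0$ when $p=0$.

Fix data $(x_1,y_1),\dots,(x_N,y_N)$ with $x_1<\dots<x_N$, and a width $K\ge N$. We assume $N\geq3$, since otherwise the optimal interpolants are affine and there is nothing to prove. The networks of this section are $\sum_{k=1}^Kv_k(w_kx+b_k)_++ax+c$, with $\ell^p$ path norm $\sum_k|v_kw_k|^p$. A neuron with $w_k=0$ is constant, and any other differs from $v_k|w_k|(x+b_k/w_k)_+$ by an affine function. So we may write every network as
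\begin{equation}\label{eq:spline}
f(x)=\alpha x+\beta+\sum_{k=1}^Kc_k(x-t_k)_+,
\end{equation}
with path norm $\sum_k|c_k|^p$. Combining terms with equal $t_k$ does not increase this sum when $0\le p\le1$. Once they are combined, the $t_k$ with $c_k\neq0$ are the \emph{knots} of $f$, these $c_k$ are its \emph{slope changes}, and we denote the sum by $V_p(f)$. The functions represented by optimal networks are thus the solutions of
\begin{equation}\label{opt:uni}
\argmin_f\ V_p(f)\quad\text{subject to } f(x_i)=y_i,\ i=1,\dots,N,
\end{equation}
over continuous piecewise linear $f$ with at most $K$ knots.

\subsection{Reformulation of \eqref{opt:uni} in terms of curvature}

For $i\in I:=\{2,\dots,N-1\}$ put
\[
\Delta_i:=\frac{y_{i+1}-y_i}{x_{i+1}-x_i}-\frac{y_i-y_{i-1}}{x_i-x_{i-1}},\qquad \vDelta:=(\Delta_i)_{i\in I}.
\]
The sign of $\Delta_i$ is the \emph{discrete curvature} at $x_i$. Let $B_i$ be the hat function that equals $1$ at $x_i$, vanishes outside $(x_{i-1},x_{i+1})$, and is affine on $[x_{i-1},x_i]$ and on $[x_i,x_{i+1}]$. Write $\vB(t):=(B_i(t))_{i\in I}$.

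Call $\vm\in\R^I$ \emph{admissible} if it has at most one nonzero entry, or exactly two that are adjacent and have the same sign. A nonzero admissible vector has a mass and a center,
\[
c(\vm):=\sum_im_i,\qquad t(\vm):=\frac{1}{c(\vm)}\sum_im_ix_i .
\]
A \emph{decomposition} is a way of writing $\vDelta=\vm_1+\dots+\vm_K$ with admissible terms. Its \emph{cost} is $\sum_k\|\vm_k\|_1^p$.

\begin{proposition}\label{prop:decomp}
Interpolants and decompositions correspond as follows.
\begin{enumerate}
\item If an interpolant has knots $t_k$ and slope changes $c_k$, then the vectors $\vm_k=c_k\vB(t_k)$, padded with zero vectors, form a decomposition, and $\|\vm_k\|_1\le|c_k|$.
\item For every decomposition, exactly one function of the form $\alpha x+\beta+\sum_{\vm_k\ne\bm0}c(\vm_k)(x-t(\vm_k))_+$ interpolates the data.
\item For $0<p<1$, problem \eqref{opt:uni} has a solution, and every solution arises as in (2) from a decomposition of least cost.
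\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:decomp}, consists of taking second differences in \eqref{eq:spline}.

\subsection{Geometric description of solutions to \eqref{opt:uni}}

A \emph{run} is a maximal set of consecutive indices on which $\Delta_i$ has the same nonzero sign. A \emph{tiling} $T$ is a partition of all the runs into \emph{tiles}, each a singleton or a pair of adjacent indices of one run. The restrictions of $\vDelta$ to the tiles form a decomposition, and we let $f_T$ be the interpolant it defines. The centers of different tiles are distinct, so $f_T$ has exactly one knot for each tile $A$, with slope change $\sum_{i\in A}\Delta_i$. To draw $f_T$, connect the dots; then, for each pair $\{i,i+1\}$ in $T$, erase the chord over $[x_i,x_{i+1}]$ and extend its two neighbors until they meet.

\begin{theorem}\label{th:tiling}
The following hold for every dataset.
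\begin{enumerate}
\item For $0<p<1$, every solution of \eqref{opt:uni} equals $f_T$ for a tiling $T$ in which no run contains two adjacent singletons.
\item The least number of knots of an interpolant is $\sum_R\lceil|R|/2\rceil$, where $R$ ranges over the runs.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tiling}. Its one idea is that the terms of a cheapest decomposition have disjoint supports, because a shared entry could be shifted in either direction. This excludes both cancellation between knots and the splitting of a $\Delta_i$ among several knots.

Note that $V_1(f_T)=\|\vDelta\|_1$, while every interpolant has $V_1(f)\ge\|\vDelta\|_1$ by Proposition~\ref{prop:decomp}(1). We thus also recover the result of \citet{NN} that each solution for $0<p<1$ is a solution for $p=1$ and has at most $N-2$ knots.

\subsection{Uniqueness and sparsity for $0<p<1$}

As in \citet{NN}, the solution of \eqref{opt:uni} is called \emph{unique} if all solutions have the same absolute slope changes; we count these with multiplicity. The next statement is their Theorem~3.2, with ``three'' in place of ``two'' in the last part.

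\begin{theorem}\label{th:uni}
Problem \eqref{opt:uni} has a unique solution for every $p\in(0,1)$ outside a finite set. There is a $p^*>0$, depending only on the data, such that for $0<p<p^*$ the solution is unique and also solves \eqref{opt:uni} for $p=0$. If every run has at most three elements, then for each $0<p<1$ every solution also solves \eqref{opt:uni} for $p=0$.
\end{theorem}

By Theorem~\ref{th:tiling}, only the costs of finitely many tilings have to be compared. This is done in Appendix~\ref{app:uni}.

\section{Multivariate $\ell^p$-regularized networks}\label{sec:multi}

This section is independent of the previous one. Fix data $(\vx_1,y_1),\dots,(\vx_N,y_N)\in\R^d\times\R$, and let $\ox\in\R^{d+1}$ be $\vx$ with a $1$ appended. A network of width $K$ has parameters $\vtheta=(\vv,\vw)$, where $\vv\in\R^K$ and $\vw=(\vw_1,\dots,\vw_K)\in\R^{K(d+1)}$, and computes
\[
f_\vtheta(\vx)=\sum_{k=1}^Kv_k(\vw_k^\top\ox)_+ .
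\]
For $0\le p<1$ we study
\begin{equation}\label{opt:multi}
\argmin_\vtheta\ \sum_{k=1}^K\|v_k\vw_k\|_p^p\quad\text{subject to }f_\vtheta(\vx_i)=y_i,\ i=1,\dots,N.
\end{equation}
The solutions for $p=0$ are the \emph{sparsest} interpolants. Neuron $k$ is \emph{active} if $v_k\vw_k\neq\bm0$.

Call a network \emph{normalized} if every $v_k$ is $\pm1$. Any network is normalized by replacing $\vw_k$ with $|v_k|\vw_k$ and $v_k$ with its sign (or with $1$, if $v_k=0$). This changes neither $f_\vtheta$ nor any product $v_k\vw_k$, so it suffices to consider normalized networks. For them the objective is just $\|\vw\|_p^p$. The \emph{pattern} of a normalized network is the list of all the signs
\[
v_k,\qquad \sgn w_{k,j},\qquad \sgn(\vw_k^\top\ox_i).
\]
Zero counts as a sign of its own.

\begin{lemma}\label{lem:pattern}
If a normalized network solves \eqref{opt:multi} for some $0<p<1$, then no other normalized interpolant of width $K$ has the same pattern.
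\end{lemma}

The proof is in Appendix~\ref{app:pattern}. Given a second interpolant with the same pattern, we could move slightly toward it or slightly away from it without losing the fit, and one of these moves would lower the cost. There are finitely many patterns, and they make no reference to $p$. The lemma therefore leaves finitely many candidates for all $0<p<1$ together, and letting $p\downarrow0$ gives Theorem~4.1 of \citet{NN}.

\begin{theorem}\label{th:multi}
For every dataset and every width $K$ there is a $p^*\in(0,1]$ such that, for $0<p<p^*$, every solution of \eqref{opt:multi} is a sparsest interpolant.
\end{theorem}

See Appendix~\ref{app:multi}. The original statement assumes $K\ge N$. In that range the threshold depends on the data alone, as the next proposition shows.

\begin{proposition}\label{prop:width}
Let $K\ge N$, and suppose that equal inputs have equal labels (otherwise nothing interpolates). For $0<p<1$, problem \eqref{opt:multi} has solutions, and each has at most $N$ active neurons. Any threshold $p^*$ that is valid for width $N$ is valid for width $K$.
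\end{proposition}

The proof is in Appendix~\ref{app:width}. \citet{NN} ask whether $p^*$ can be computed or estimated efficiently. Lemma~\ref{lem:pattern} makes each minimizer the only solution of a linear system, which yields a lower estimate that can be read off the data.

\begin{corollary}\label{cor:explicit}
Suppose that, for some positive integer $q$, all entries of the $q\ox_i$ and all $qy_i$ are integers of absolute value at most $H$. Let $n=N(d+1)$. For every $K\ge N$, Theorem~\ref{th:multi} holds with
\[
p^*=\frac1{n(n+1)\ln(nH^2)} .
\]
\end{corollary}

This is proved in Appendix~\ref{app:explicit} and is not used elsewhere.

\section{Examples}

Two univariate examples show the limits of Theorem~\ref{th:uni}. Every vector $\vDelta$ comes from some dataset, so we specify only $\vDelta$.

For $\vDelta=(1,1,1)$, Theorem~\ref{th:tiling} leaves two tilings, with slope changes $(2,1)$ and $(1,2)$. They tie for every $p$. Uniqueness therefore cannot be strengthened to uniqueness of the function.

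For $\vDelta=(\varepsilon,1,1,\varepsilon)$ with $\varepsilon>0$, it again leaves two tilings. One has two knots and cost $2(1+\varepsilon)^p$, and the other has three knots and cost $2^p+2\varepsilon^p$. For any fixed $0<p<1$, the second is cheaper once $\varepsilon$ is small. So runs of length four cannot be allowed in the last part of Theorem~\ref{th:uni}, and no threshold serves all datasets, even with $N=6$.

\section{Conclusion and Discussion}

Small exponents recover the sparsest shallow ReLU interpolants because concavity leaves only finitely many candidates, the same ones for every $0<p<1$. They are indexed by sign patterns in general and by tilings in the univariate model.

Like the original theorems, these results concern global minimizers and do not show that a gradient method finds one. Corollary~\ref{cor:explicit} gives a valid threshold, which may be far below the largest one. Lemma~\ref{lem:pattern} uses that the outputs are linear in the weights once the pattern is fixed. This fails with two or more hidden layers, so deep networks would need a further idea.

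\appendix
\section{Proofs of main results}

\subsection{Auxiliary lemma: two facts about $\|\cdot\|_p^p$}

\begin{lemma}\label{lem:calc}
\leavevmode
\begin{enumerate}
\item Let $0<p<1$ and $\vh\ne\bm0$, and suppose $h_j=0$ whenever $z_j=0$. Then $s=0$ is not a local minimizer of $s\mapsto\|\vz+s\vh\|_p^p$.
\item Let $Z$ be a finite set of vectors and $\vz^0$ any vector (their lengths may differ). There is a $p^*\in(0,1]$ such that, for $0<p<p^*$ and $\vz\in Z$, the inequality $\|\vz\|_p^p\le\|\vz^0\|_p^p$ implies $\|\vz\|_0\le\|\vz^0\|_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The function is smooth near $0$, and its second derivative at $0$ is $p(p-1)\sum_{z_j\ne0}|z_j|^{p-2}h_j^2<0$.

(2) For each of the finitely many $\vz\in Z$ with $\|\vz\|_0>\|\vz^0\|_0$, the difference $\|\vz\|_p^p-\|\vz^0\|_p^p$ has a positive limit as $p\downarrow0$, so it is positive for all small $p$.
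\end{proof}

\subsection{Univariate results}

\subsubsection{Proof of Proposition~\ref{prop:decomp}}\label{app:decomp}

\begin{proof}
The slope of the chord of $x\mapsto(x-t)_+$ over $[x_i,x_{i+1}]$ is $1$ for $t\le x_i$, is $0$ for $t\ge x_{i+1}$, and is affine in $t$ in between. Subtracting the slope of the preceding chord gives $B_i(t)$. Two lists of values at $x_1,\dots,x_N$ have the same differences of chord slopes exactly when they differ by an affine function. Hence $\alpha,\beta$ can be chosen to make \eqref{eq:spline} interpolate if and only if
\begin{equation}\label{eq:hat}
\sum_kc_k\vB(t_k)=\vDelta,
\end{equation}
and the choice is then unique.

If $t=(1-\lambda)x_i+\lambda x_{i+1}$ with $0\le\lambda\le1$, then $\vB(t)$ has entries $1-\lambda$ and $\lambda$ in positions $i$ and $i+1$ and zeros elsewhere, with positions $1$ and $N$ discarded. Outside $[x_1,x_N]$ it is zero. Three facts follow directly.
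\begin{enumerate}[label=(\alph*)]
\item Each $c\vB(t)$ is admissible, and $\|c\vB(t)\|_1\le|c|$.
\item Each nonzero admissible $\vm$ equals $c(\vm)\vB(t(\vm))$, and $|c(\vm)|=\|\vm\|_1$.
\item If $\vm=c\vB(t)$ and $\|\vm\|_1=|c|\ne0$, then $t\in[x_2,x_{N-1}]$, and so $c=c(\vm)$ and $t=t(\vm)$.
\end{enumerate}
Together with \eqref{eq:hat}, facts (a) and (b) prove parts (1) and (2).

Now let $0<p<1$. The decompositions form a closed set, which is nonempty because $K\ge|I|$. The cost is continuous and has bounded sublevel sets, so it attains a minimum $\mu$. By (1), every interpolant has $V_p\ge\mu$. By (2) and (b), some interpolant has $V_p\le\mu$. So solutions exist, and for each of them the decomposition in (1) satisfies
\[
\mu\le\sum_k\|\vm_k\|_1^p\le\sum_k|c_k|^p=\mu .
\]
This decomposition therefore has least cost, and $\|\vm_k\|_1=|c_k|$ at every knot. By (c), the solution is the function given by (2).
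\end{proof}

\subsubsection{Proof of Theorem~\ref{th:tiling}}\label{app:tiling}

\begin{proof}
(1) By Proposition~\ref{prop:decomp}(3), the solution comes from a decomposition of least cost. Suppose two of its terms, $\vm_k$ and $\vm_l$, are both nonzero in position $i$. Add $s$ to $m_{k,i}$ and subtract $s$ from $m_{l,i}$. For small $|s|$ no entry changes sign, so this is still a decomposition, and the norms of the two terms become
\[
\|\vm_k\|_1+s\sgn m_{k,i}\qquad\text{and}\qquad\|\vm_l\|_1-s\sgn m_{l,i}.
\]
Lemma~\ref{lem:calc}(1), applied to these two norms, contradicts minimality.

The terms thus have disjoint supports, and so each agrees with $\vDelta$ on its support. By admissibility the nonempty supports form a tiling $T$, and the solution is $f_T$. Two adjacent singletons in one run could be merged into a pair at lower cost, because $(a+b)^p<a^p+b^p$ for $a,b>0$.

(2) An interpolant with $J$ knots gives a decomposition with at most $J$ nonzero terms. Assign each $i$ with $\Delta_i\neq0$ to a term whose $i$th entry has the sign of $\Delta_i$. By admissibility, the indices assigned to one term form a tile, if there are any. So some tiling has at most $J$ tiles. Conversely, $f_T$ has as many knots as $T$ has tiles. The least number of tiles that cover a run $R$ is $\lceil|R|/2\rceil$.
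\end{proof}

\subsubsection{Proof of Theorem~\ref{th:uni}}\label{app:uni}

\begin{proof}
Let $\vz_T$ list the absolute slope changes of $f_T$, so that $V_p(f_T)=\|\vz_T\|_p^p$. For every $0<p<1$, solutions exist and lie among the finitely many $f_T$.

If $\vz_T$ and $\vz_{T'}$ differ as multisets, then collecting equal entries gives
\[
V_p(f_T)-V_p(f_{T'})=\sum_{j=1}^ra_je^{\lambda_jp}
\]
with $r\ge1$, distinct $\lambda_j$ and nonzero $a_j$. Such a sum has at most $r-1$ real zeros: divide by $e^{\lambda_1p}$, differentiate, and use Rolle's theorem and induction on $r$. So outside a finite set $E\subset(0,1)$ no two such tilings tie, and the solution is unique.

Next apply Lemma~\ref{lem:calc}(2) to $Z=\{\vz_T\}$ and the slope changes $\vz^0$ of an interpolant with the fewest knots. For $0<p<p^*$, a solution $f_T$ has $\|\vz_T\|_p^p\le\|\vz^0\|_p^p$, so it too has the fewest knots. Decrease $p^*$, if necessary, until $(0,p^*)$ misses $E$.

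Finally, a tiling of a run $R$ of length $1$, $2$ or $3$ without adjacent singletons has $1$, $1$ or $2$ tiles, respectively. In each case this is $\lceil|R|/2\rceil$, so the last assertion follows from Theorem~\ref{th:tiling}.
\end{proof}

\subsection{Multivariate results}

\subsubsection{Proof of Lemma~\ref{lem:pattern}}\label{app:pattern}

\begin{proof}
Let $(\vv,\vw)$ be the solution, let $(\vv,\vw')$ be an interpolant with the same pattern, and put $\vh=\vw'-\vw$. Consider the linear forms $\vu\mapsto u_{k,j}$ and $\vu\mapsto\vu_k^\top\ox_i$. One that is nonzero at $\vw$ keeps its sign near $\vw$. One that vanishes at $\vw$ also vanishes at $\vw'$, and hence at $\vh$. So $(\vv,\vw+s\vh)$ has the same pattern for all small $s$, positive or negative. For every network $(\vv,\vu)$ with this pattern, the output at $\vx_i$ is given by the same linear function
\begin{equation}\label{eq:L}
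L_i(\vu):=\sum_{k:\ \vw_k^\top\ox_i>0}v_k\,\vu_k^\top\ox_i .
\end{equation}
Since $L_i(\vw)=L_i(\vw')=y_i$, the network $(\vv,\vw+s\vh)$ interpolates for all small $|s|$. Thus $s=0$ is a local minimizer of $\|\vw+s\vh\|_p^p$, and Lemma~\ref{lem:calc}(1) forces $\vh=\bm0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:multi}}\label{app:multi}

\begin{proof}
If no interpolant of width $K$ exists, there is nothing to prove. Otherwise a sparsest one exists, because the objective for $p=0$ takes values in the nonnegative integers. Let $(\vv^0,\vw^0)$ be a normalized sparsest interpolant. Let $Z$ be the set of all $\vw$ such that some normalized $(\vv,\vw)$ solves \eqref{opt:multi} for some $0<p<1$. By Lemma~\ref{lem:pattern}, each pattern contributes at most one element, so $Z$ is finite. Take $p^*$ from Lemma~\ref{lem:calc}(2) with $\vz^0=\vw^0$. A normalized solution for $0<p<p^*$ has $\vw\in Z$ and $\|\vw\|_p^p\le\|\vw^0\|_p^p$. Hence $\|\vw\|_0\le\|\vw^0\|_0$.
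\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:width}}\label{app:width}

\begin{proof}
\emph{Existence.} Choose $\bm a\in\R^d$ so that the $M\le N$ distinct inputs have distinct projections $\tau_1<\dots<\tau_M$ under $\vx\mapsto\bm a^\top\vx$, and take $\tau_0<\tau_1$. The values of the neurons $(\bm a^\top\vx-\tau_{k-1})_+$, $1\le k\le M$, on these inputs form a triangular matrix with positive diagonal. So an interpolant exists. The normalized interpolants form a closed set on which $\|\vw\|_p^p$ is continuous with bounded sublevel sets, so the minimum is attained.

\emph{Active neurons.} If a normalized solution had more than $N$ active neurons, there would be a nonzero $\bm\lambda$, supported on them, with $\sum_k\lambda_kv_k(\vw_k^\top\ox_i)_+=0$ for $i=1,\dots,N$. Scale it so that all $|\lambda_k|<1$. Replacing each $\vw_k$ with $(1+\lambda_k)\vw_k$ gives a different interpolant with the same pattern, contrary to Lemma~\ref{lem:pattern}.

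\emph{Threshold.} Let $\sigma_K$ be the optimal value of \eqref{opt:multi} for $p=0$ at width $K$, and let $p^*$ be valid for width $N$. Deleting $K-N$ inactive neurons from a solution of width $K$ leaves a solution of width $N$, since any competitor can be padded with zero neurons. So for $0<p<p^*$, every solution of width $K$ has $\sum_k\|v_k\vw_k\|_0=\sigma_N$. Taking one such $p$ that is also below a threshold for width $K$ shows that $\sigma_N=\sigma_K$. Hence $p^*$ is valid for width $K$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}

\begin{proof}
By Proposition~\ref{prop:width} we may take $K=N$. Let $(\vv,\vw)$ be a normalized solution for any $0<p<1$. Consider the linear system in $\vu\in\R^n$ consisting of the equations $qL_i(\vu)=qy_i$, with $L_i$ as in \eqref{eq:L}, and those of the equations $u_{k,j}=0$ and $q\,\vu_k^\top\ox_i=0$ that hold at $\vw$. Every solution of this system near $\vw$ gives an interpolant with the same pattern. By Lemma~\ref{lem:pattern}, $\vw$ is therefore its only solution.

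The coefficients and right-hand sides are integers of absolute value at most $H$. Apply Cramer's rule to $n$ independent equations. By Hadamard's inequality, each coordinate of $\vw$ is a ratio of integers of absolute value at most $D:=(nH^2)^{n/2}$. So every nonzero coordinate has absolute value in $[1/D,D]$.

By Theorem~\ref{th:multi} and Proposition~\ref{prop:width}, some normalized sparsest interpolant $(\vv^0,\vw^0)$ is a solution for a positive exponent, so it obeys the same bounds. Thus
\[
\|\vw\|_0\le D^p\|\vw\|_p^p\le D^p\|\vw^0\|_p^p\le D^{2p}\|\vw^0\|_0 .
\]
For $p$ below the stated $p^*$ we have $D^{2p}<e^{1/(n+1)}<1+1/n$. Since $\|\vw^0\|_0\le n$, it follows that $\|\vw\|_0<\|\vw^0\|_0+1$, and so $(\vv,\vw)$ is sparsest.
\end{proof}

\end{document}
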